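# Smoothing, Zooming, and Adapting with Multiplicative Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a simpler proof of the instance-dependent ("zooming") regret bound of Krishnamurthy, Langford, Slivkins and Zhang for contextual bandits with continuous actions, in both its smoothed and its Lipschitz form. The original proof finds an exploration distribution by a minimax theorem and then analyzes a median-of-means estimator. We replace both steps by one multiplicative update and Markov's inequality. No logarithmic factor is lost, and the context distribution need not be known. We also give short proofs of their upper and lower bounds for adapting to unknown smoothness.

## 1 Introduction

In a contextual bandit problem, the learner sees a context, picks an action, and learns the loss of that action only. When actions form a continuum, the best one may be impossible to find. Krishnamurthy, Langford, Slivkins and Zhang (2019), henceforth KLSZ, therefore compete with *smoothed* policies, which spread each action over a ball of radius $h$. Their main theorem (their Theorem 1) bounds regret in terms of the region used by near-optimal policies, which can be much smaller than the action space.

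The difficult part is to estimate the losses of all surviving policies while playing only those policies. KLSZ first construct one distribution under which every policy's estimator has small variance. They then turn small variance into concentration. This raises a question:

> *Can we evaluate every policy without bounding the variance of each one?*

We show that we can. Our sampling rule favors the policies whose confidence intervals are currently long, and the sum of the sampling weights bounds all the lengths at once.

| Step | KLSZ | This paper | Sec. |
|---|---|---|---|
| Exploration | Convex program, Sion's minimax theorem | One multiplicative update | 6 |
| Estimation | Batches, median-of-means theorem | The same update, Markov's inequality | 6 |
| Epoch length | Computed from the context distribution | Doubled when an interval is too long | 6 |
| Adaptivity | Corral, restarted copies of EXP4, stability analysis | One EXP4 with a rate per expert | 7 |
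| Lower bounds | Two constructions, Pinsker's inequality | One noiseless construction | 8 |

Our contributions are:

1. A proof of the main theorem and its Lipschitz counterpart, for general metric action spaces. Sections 6.1–6.3 contain the whole argument and use no outside result beyond elementary probability.
2. Independent short proofs of the two adaptivity theorems on $[0,1]^d$, including their lower bounds.

The upper bounds are obtained with simpler algorithms than the original ones. Since Theorem 1 of KLSZ names a particular algorithm, Section 6.4 also verifies the bound for that algorithm.

**Our techniques.** For each policy we keep two products, $U$ and $\bar U$. The first gives a lower confidence bound on the policy's loss, and the second gives an upper bound. The interval is short when $U\bar U$ is large, so we sample policies in proportion to $1/(U\bar U)$. The observed losses cancel from this weight to first order. The total weight therefore decays at a predictable rate, and every interval becomes short.

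**Roadmap.** Section 3 gives the definitions. Sections 4 and 5 state the theorems and algorithms, and Sections 6–8 contain the proofs.

## 2 Related work

Policy elimination with a minimax exploration distribution is due to Dudík et al. (2011). We keep the elimination scheme, and the packing argument that KLSZ added to it. Later elimination methods also solve a design problem (Bibaut et al., 2020; Li et al., 2022). Regression-based work on smoothed regret assumes a model of the losses (Zhu and Mineiro, 2022; Qin and Zhang, 2026). We know of no later proof of the zooming bound for arbitrary policy classes.

Our confidence bounds come from off-policy evaluation. Karampatziakis et al. (2021) and Waudby-Smith et al. (2022) apply betting products to an importance-weighted reward and to its complement. Up to scaling, $\ln U$ is the logarithmic smoothing estimator of Sakhi et al. (2024). Bottou et al. (2013) already measure uncertainty by the importance weight lost to clipping.

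Our potential argument follows that of EXP4 (Auer et al., 2002), and the quantity $W$ below appears in McMahan and Streeter (2009). The closest exploration method is that of Erez et al. (2026), who run Hedge in a separate first phase to compute a low-variance distribution. The step we believe to be new is to use the confidence products themselves as inverse sampling weights, so that no such distribution is needed.

Turning to adaptivity, KLSZ and Zhu and Mineiro (2022) use Corral (Agarwal et al., 2017). We use the multi-scale update of Bubeck et al. (2017; see also Chen et al., 2021), with density bounds in the role of loss ranges. Related tradeoffs appear in Lattimore (2015) and Hadiji (2019). Our lower bound is a noiseless version of the construction that KLSZ adapted from Locatelli and Carpentier (2018).

## 3 Smoothed regret

We use the setting of KLSZ. The action space $\mathcal A$ has a metric $\rho$ of diameter $1$ and a probability measure $\nu$ that is positive on closed balls $B(a,h)$, $h>0$. The policy class $\Pi$ is a finite set of maps from contexts to actions. In round $t\le T$, nature selects a context $x_t$ and a loss $\ell_t:\mathcal A\to[0,1]$. The learner sees $x_t$, plays $a_t$, and observes $y_t=\ell_t(a_t)$. In the *stochastic setting*, the pairs $(x_t,\ell_t)$ are i.i.d.

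Smoothing $\pi$ with bandwidth $h$ gives the action density
$$f_{\pi,h}(a\mid x)=\frac{\mathbf 1\{a\in B(\pi(x),h)\}}{\nu(B(\pi(x),h))}.$$
Let $\lambda_h(\pi)$ be its expected loss, and let $\lambda_0(\pi)=\mathbb E\,\ell(\pi(x))$. Define
$$\mathrm{Regret}(T,\Pi_h)=\mathbb E\sum_{t=1}^T y_t-T\min_{\pi\in\Pi}\lambda_h(\pi).$$
The case $h=0$ is written $\mathrm{Regret}(T,\Pi)$.

**Instance complexity.** Let $\Pi_{h,\epsilon}$ consist of the policies whose loss $\lambda_h$ is within $\epsilon$ of the minimum. For $S\subseteq\Pi$, write $S(x)=\{\pi(x):\pi\in S\}$. Let $\mathcal N_\delta$ denote the largest size of a subset with pairwise distances at least $\delta$, and put $M_h(\epsilon,\delta)=\mathbb E_x\,\mathcal N_\delta(\Pi_{h,\epsilon}(x))$. The *smoothing coefficient* and the *policy zooming coefficient* are
$$\theta_h(\epsilon_0)=\sup_{\epsilon\ge\epsilon_0}\frac{M_h(12\epsilon,h)}{\epsilon},\qquad \psi_L(\epsilon_0)=\sup_{\epsilon\ge\epsilon_0}\frac{M_0(12L\epsilon,\epsilon)}{\epsilon}.$$

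The instance-dependent results use the uniformity assumption of KLSZ:
$$\nu(B(a,2h))\le\alpha\,\nu(B(a',h))\qquad\text{for all }a,a'\in\mathcal A,\ h>0.\tag{1}$$
They state it for $h\le 1/2$, which implies the remaining cases. The unit interval satisfies it with $\alpha=4$.

**Adversarial losses.** Here $(x_t,\ell_t)$ may depend on earlier rounds. The benchmark is the least expected cumulative loss of a smoothed policy, or of an unsmoothed one when $h=0$. In either setting, the *non-contextual* problem has one context and one policy for each action.

## 4 Smoothed regret guarantees

### 4.1 The instance-dependent guarantee

Throughout, $\Lambda=\ln(3|\Pi|T^2)$.

**Theorem 1.** *Consider the stochastic setting under (1), and fix $h>0$. For all $\epsilon_0\in(0,1]$, Algorithm 1 with $h(r)\equiv h$ satisfies*
$$\mathrm{Regret}(T,\Pi_h)\le 1+13\,T\epsilon_0+320\,\alpha\,\theta_h(\epsilon_0)\,\Lambda\log_2(1/\epsilon_0).$$

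**Remarks.** The additive $1$ is dominated by the other terms. Taking the infimum gives the bound of KLSZ in its general form,
$$O\Big(\inf_{\epsilon_0}\big\{T\epsilon_0+\alpha\,\theta_h(\epsilon_0)\log(|\Pi|T)\log(1/\epsilon_0)\big\}\Big).$$
KLSZ assume that the context distribution is known, and they sketch how it could be estimated. Algorithm 1 makes no use of it.

**The algorithm.** Each epoch is one call to the following subroutine.

> **Evaluate$(S,h,\eta,n)$.** Set $U_0(\pi)=\bar U_0(\pi)=1$ for $\pi\in S$. For $t=1,\dots,n$:
>
> 1. Let $P_t(\pi)\propto 1/\big(U_{t-1}(\pi)\bar U_{t-1}(\pi)\big)$ on $S$, and let $p_t=\sum_\pi P_t(\pi)f_{\pi,h}$.
> 2. Play $a_t\sim p_t(\cdot\mid x_t)$, observe $y_t$, and put $z_t(\pi)=f_{\pi,h}(a_t\mid x_t)/p_t(a_t\mid x_t)$.
> 3. For each $\pi\in S$, update $U_t=U_{t-1}\,(1+\eta z_ty_t)$ and $\bar U_t=\bar U_{t-1}\,(1+\eta z_t(1-y_t))$.
>
> Return the intervals with endpoints
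> $$\mathrm{lo}(\pi)=\frac{\ln U_n(\pi)-\Lambda}{\eta n},\qquad \mathrm{hi}(\pi)=1-\frac{\ln\bar U_n(\pi)-\Lambda}{\eta n}.$$

> **Algorithm 1** (with bandwidth rule $h(\cdot)$). Start from $S=\Pi$, $r=1/12$, $\eta=1$. Repeat until $T$ rounds have been played:
>
> 1. Run Evaluate$(S,h(r),\eta,n)$ with $n=\lceil 6\Lambda/(\eta r)\rceil$.
> 2. If $\mathrm{hi}(\pi)-\mathrm{lo}(\pi)>r$ for some $\pi\in S$, the epoch *fails*. Halve $\eta$.
> 3. Otherwise it *succeeds*. Keep the policies with $\mathrm{lo}(\pi)\le\min_{S}\mathrm{lo}+3r$, and halve $r$.

### 4.2 All bandwidths at once

For the adaptive results, $\mathcal A=[0,1]^d$ with the $\ell_\infty$ metric and Lebesgue measure. Put
$$D=4dT^2,\qquad H=\{1/D,2/D,\dots,1\},\qquad \Gamma=d+1+\ln\big(|\Pi|D^{d+1}\big).$$
In the non-contextual problem, the grid $H^d$ replaces $\Pi$ in the algorithm and in $\Gamma$, so that $\Gamma=O(d\log(2dT))$. Regret is still measured against all actions.

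**Theorem 2.** *Fix $\beta\in[0,1]$. In the adversarial setting, Algorithm 2 with $\eta=(\Gamma/T)^{\beta/(1+\beta)}$ satisfies*
$$\mathrm{Regret}(T,\Pi_h)\le 3\,T^{\frac1{1+\beta}}\,\Gamma^{\frac{\beta}{1+\beta}}\,h^{-d\beta}\qquad\text{for all }h\in(0,1].$$
*Conversely, for every algorithm and every $T\ge1$, some $h\in(0,1]$ and some stochastic non-contextual instance have $\mathrm{Regret}(T,\Pi_h)\ge\frac18\,128^{-d}\,T^{\frac1{1+\beta}}h^{-d\beta}$.*

**The algorithm.** We run EXP4 once, with smaller learning rates for narrower experts.

> **Algorithm 2.** The experts are the pairs $\xi=(\pi,h)\in\Pi\times H$, with densities $f_\xi=f_{\pi,h}$ and rates $\eta_\xi=\eta h^d$. Start from $P_1(\xi)\propto\eta_\xi$. In round $t$:
>
> 1. Play $a_t\sim p_t(\cdot\mid x_t)$, where $p_t=\sum_\xi P_t(\xi)f_\xi$.
> 2. Put $\hat\ell_t(\xi)=y_t\,f_\xi(a_t\mid x_t)/p_t(a_t\mid x_t)$.
> 3. Set $P_{t+1}(\xi)=P_t(\xi)\exp\big(\eta_\xi(m_t-\hat\ell_t(\xi))\big)$, where $m_t$ is the unique real number making the sum $1$.

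## 5 Lipschitz regret guarantees

Now suppose that the expected loss, given the context and the past, is $L$-Lipschitz in the action, with $L\ge1$. Smoothing with bandwidth $h$ then changes a policy's expected loss by at most $Lh$ per round. The same two algorithms apply.

**Theorem 3.** *Consider the stochastic setting under (1). For all $\epsilon_0\in(0,1]$, Algorithm 1 with $h(r)=r/L$ satisfies*
$$\mathrm{Regret}(T,\Pi)\le 1+13\,TL\epsilon_0+320\,\alpha\,\frac{\psi_L(\epsilon_0)}{L}\,\Lambda\log_2(1/\epsilon_0).$$

**Theorem 4.** *Fix $\beta\in[0,1]$, and let $\gamma=\frac{\beta}{1+(d+1)\beta}$ and $b=\frac{d\beta}{1+d\beta}$. In the adversarial setting on $[0,1]^d$, Algorithm 2 with $\eta=(\Gamma/T)^\gamma$ satisfies, without knowing $L$,*
$$\mathrm{Regret}(T,\Pi)\le4\,T^{1-\gamma}\,\Gamma^\gamma L^b.$$
*Conversely, for every algorithm and every $T\ge1$, some $L\ge1$ and some $L$-Lipschitz stochastic non-contextual instance have $\mathrm{Regret}(T,\Pi)\ge T^{1-\gamma}L^b/128$.*

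## 6 Analysis: instance-dependent bounds

### 6.1 Auxiliary lemmas

For nonempty $S\subseteq\Pi$, define
$$W_h(S)=\mathbb E_x\int\max_{\pi\in S}f_{\pi,h}(a\mid x)\,d\nu(a).$$
This quantity is at least $1$ and is monotone in $S$. The first lemma replaces both the minimax lemma and the concentration lemma of KLSZ. The second is their packing step.

**Lemma 5.** *With probability at least $1-3|S|e^{-\Lambda}$, the output of Evaluate$(S,h,\eta,n)$ satisfies, for all $\pi\in S$,*
$$\mathrm{lo}(\pi)\le\lambda_h(\pi)\le\mathrm{hi}(\pi)\qquad\text{and}\qquad\mathrm{hi}(\pi)-\mathrm{lo}(\pi)\le\eta\,W_h(S)+\frac{3\Lambda}{\eta n}.$$

**Lemma 6.** *Under (1), $W_h(S)\le\alpha\,\mathbb E_x\,\mathcal N_h(S(x))$.*

### 6.2 Proof of Theorems 1 and 3

We treat both theorems together by setting
$$(\mu,\tau,\Theta)=\begin{cases}\big(\lambda_h,\ \epsilon_0,\ \alpha\theta_h(\epsilon_0)\big)&\text{for Theorem 1},\\ \big(\lambda_0,\ L\epsilon_0,\ \alpha\psi_L(\epsilon_0)/L\big)&\text{for Theorem 3}.\end{cases}$$
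We may assume $\tau\le1/12$, since otherwise $13T\tau>T$. Let $\pi^\star$ minimize $\mu$, and let $\Pi(r)=\{\pi:\mu(\pi)\le\mu(\pi^\star)+12r\}$. In both cases $|\lambda_{h(r)}-\mu|\le r$. Lemma 6 and the definitions of the coefficients give
$$W_{h(r)}(\Pi(r))\le\Theta r\qquad\text{for all }r\ge\tau.\tag{2}$$
In particular, $\Theta\ge1$.

Apply Lemma 5 to each completed epoch, conditionally on the earlier ones. There are at most $T$ epochs, so with probability at least $1-1/T$ its conclusion holds in all of them. The complementary event contributes at most $1$ to the regret. We now work on the good event.

*Elimination.* We claim that $\pi^\star\in S\subseteq\Pi(r)$ in every epoch. This holds initially because $12r=1$, and a failure changes neither $S$ nor $r$. In a successful epoch,
$$\mu(\pi)-2r\le\mathrm{lo}(\pi)\le\mu(\pi)+r\qquad\text{for all }\pi\in S.$$
Hence $\mathrm{lo}(\pi^\star)\le\min_S\mathrm{lo}+3r$, and $\pi^\star$ is kept. Every kept policy has $\mu(\pi)\le\mathrm{lo}(\pi^\star)+5r\le\mu(\pi^\star)+6r$, so it lies in $\Pi(r/2)$. This proves the claim.

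*Cost of an epoch.* Each round plays a mixture of smoothed policies from $S$, so its expected regret given the past is at most $13r$. The epochs with $r<\tau$ therefore cost at most $13T\tau$ in total. Call the other epochs *early*; they come first. An early epoch costs at most $13rn\le80\Lambda/\eta$.

*Summing over early epochs.* By Lemma 5, (2) and the choice of $n$, the intervals of an early epoch have length at most $\eta\Theta r+r/2$. Such an epoch can fail only if $1/\eta<2\Theta$. Since $1/\eta$ starts at $1$ and doubles at each failure:

- every early epoch has $1/\eta\le4\Theta$;
- the values of $1/\eta$ in the failed early epochs sum to at most $4\Theta$.

The remaining early epochs, including a possible unfinished one, have distinct values of $r$. There are at most $1+\log_2\frac1{12\tau}$ of them. The early epochs thus cost at most
$$80\Lambda\cdot4\Theta\Big(2+\log_2\frac1{12\tau}\Big)\le320\,\Theta\Lambda\log_2\frac1{\epsilon_0}.\qquad\blacksquare$$

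### 6.3 Proofs of the lemmas

**Proof of Lemma 5.** Write $W=W_h(S)$, and let $\mathbb E_t$ condition on the rounds before $t$. All weights are positive, so $p_t>0$ wherever some $f_{\pi,h}$, $\pi\in S$, is positive. Importance weighting gives
$$\mathbb E_t[z_t(\pi)y_t]=\lambda_h(\pi),\qquad\mathbb E_t[z_t(\pi)(1-y_t)]=1-\lambda_h(\pi),\qquad\mathbb E_t\max_{\pi\in S}z_t(\pi)=W.$$
By the first two identities and $1+s\le e^s$,
$$\mathbb E\,U_n(\pi)\le e^{\eta n\lambda_h(\pi)},\qquad\mathbb E\,\bar U_n(\pi)\le e^{\eta n(1-\lambda_h(\pi))}.\tag{3}$$

Let $Z_t=\sum_{\pi\in S}1/(U_t(\pi)\bar U_t(\pi))$ be the total weight. Round $t$ multiplies $U\bar U$ by at least $1+\eta z_t$, whatever the value of $y_t$. Also $\sum_\pi P_t(\pi)z_t(\pi)=1$, by the definition of $p_t$. Using $1/(1+s)\le1-s+s^2$ for $s\ge0$, we get
$$\frac{Z_t}{Z_{t-1}}\le\sum_\pi P_t(\pi)\big(1-\eta z_t(\pi)+\eta^2z_t(\pi)^2\big)\le1-\eta+\eta^2\max_\pi z_t(\pi).$$
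The third identity now yields
$$\mathbb E\,Z_n\le|S|\,e^{-\eta n+\eta^2nW}.\tag{4}$$

Apply Markov's inequality to (3) and (4). Outside an event of probability at most $3|S|e^{-\Lambda}$, all $\pi\in S$ satisfy
$$\ln U_n(\pi)\le\eta n\lambda_h(\pi)+\Lambda,\qquad\ln\bar U_n(\pi)\le\eta n(1-\lambda_h(\pi))+\Lambda,$$
and moreover $\ln Z_n\le-\eta n+\eta^2nW+\Lambda$. The first two inequalities say that $\mathrm{lo}(\pi)\le\lambda_h(\pi)\le\mathrm{hi}(\pi)$. The third, together with $1/(U_n\bar U_n)\le Z_n$, gives
$$\mathrm{hi}(\pi)-\mathrm{lo}(\pi)=1+\frac{2\Lambda-\ln\big(U_n(\pi)\bar U_n(\pi)\big)}{\eta n}\le\eta W+\frac{3\Lambda}{\eta n}.\qquad\blacksquare$$

**Proof of Lemma 6.** Fix $x$ and a largest $h$-packing $C$ of $S(x)$. For $\pi\in S$, the action $\pi(x)$ is within $h$ of some $c\in C$, so $B(\pi(x),h)\subseteq B(c,2h)$. By (1),
$$\max_{\pi\in S}f_{\pi,h}(a\mid x)\le\alpha\sum_{c\in C}\frac{\mathbf 1\{a\in B(c,2h)\}}{\nu(B(c,2h))}.$$
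Integrate over $a$ and $x$. $\blacksquare$

This completes the proof of Theorems 1 and 3.

**Remark.** Lemma 5 holds for arbitrary action densities. For any smoothing kernel with density at most $\kappa$, inequality (2) holds with $\Theta=\kappa/\tau$. Taking $\tau=\sqrt{\kappa\Lambda/T}$ recovers the worst-case bound $\tilde O(\sqrt{T\kappa\log|\Pi|})$ of KLSZ, without assumption (1).

### 6.4 The original algorithm

This subsection is not used elsewhere. It checks the bound of Theorem 1, up to constants, for the algorithm SmoothPolicyElimination of KLSZ on $[0,1]$, with $h\le1$ and $T\ge2$.

That algorithm uses radii $r=\frac12,\frac14,\dots$. Given the surviving set $S$, let $A(x)=\bigcup_{\pi\in S}B(\pi(x),h)$ and $V=\mathbb E_x\,\nu(A(x))$. It plays the mixture $q$ of smoothed survivors that minimizes $\max_{\pi\in S}\mathbb E_x\int_{A(x)}f_{\pi,h}/q$. It collects $k=5\lceil\log(T|\Pi|\log_2T)\rceil$ batches of $\lceil320V/(r^2h)\rceil$ rounds. It then keeps the policies whose median importance-weighted batch average is within $3r$ of the least one.

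A first-order condition, in the style of Kiefer and Wolfowitz (1960), suffices in place of the minimax theorem. Let $u$ be the uniform mixture over $S$, which is at least $1/|S|$ on $A(x)$. Choose a mixture $q'$ maximizing the smooth function $\mathbb E_x\int_{A(x)}\ln(q'+u)$. Its derivative toward any $f_{\pi,h}$ is nonpositive, so
$$\mathbb E_x\int_{A(x)}\frac{f_{\pi,h}}{q'+u}\le\mathbb E_x\int_{A(x)}\frac{q'}{q'+u}\le V.$$
Thus $(q'+u)/2$, and hence also $q$, has objective value at most $2V$.

Since $f_{\pi,h}\le1/h$, the importance-weighted losses are unbiased with variance at most $2V/h$. By Chebyshev's inequality, a batch errs by more than $r$ with probability at most $1/160$. The median does so with probability at most $2^k160^{-k/2}\le e^{-k}$. So all medians in all epochs are accurate to $r$ with probability at least $1-1/T$.

On this event, an optimal policy is always kept and every kept policy is $5r$-optimal. Hence $S\subseteq\Pi_{h,12r}$ in every epoch, and the covering in Lemma 6 gives $V\le4h\,M_h(12r,h)$. Each of the at most $\log_2(1/\epsilon_0)$ epochs with $r\ge\epsilon_0$ therefore costs $O(k\,\theta_h(\epsilon_0))$. The others cost at most $12T\epsilon_0$ in total. $\blacksquare$

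## 7 Analysis: adaptive bounds

**Lemma 7.** *If $\eta\le1$, Algorithm 2 satisfies $\mathrm{Regret}(T,\Pi_h)\le\eta T+2\Gamma/(\eta h^d)$ for all $h\in(0,1]$.*

**Proof.** The update says that $P_{t+1}(\xi)e^{-\eta_\xi m_t}=P_t(\xi)e^{-\eta_\xi\hat\ell_t(\xi)}$. Since $\hat\ell_t\ge0$,
$$P_{t+1}(\xi)(1-\eta_\xi m_t)\le P_t(\xi)\Big(1-\eta_\xi\hat\ell_t(\xi)+\tfrac12\eta_\xi^2\hat\ell_t(\xi)^2\Big).$$
Divide by $\eta_\xi$, sum over $\xi$, and write $\Phi_t=\sum_\xi P_t(\xi)/\eta_\xi$. We have $\sum_\xi P_t(\xi)\hat\ell_t(\xi)=y_t\le1$. Also $\eta_\xi f_\xi\le\eta$, because a ball of radius $h$ has volume at least $h^d$. Therefore
$$y_t\le m_t+\Phi_t-\Phi_{t+1}+\frac{\eta}{2\,p_t(a_t\mid x_t)}.$$
The last term has expectation at most $\eta/2$. For every expert $\xi$, the inequality $P_{T+1}(\xi)\le1$ gives
$$\sum_tm_t\le\sum_t\hat\ell_t(\xi)+\frac{\ln(1/P_1(\xi))}{\eta_\xi}.$$
The average of $h^d$ over $H$ is at least $1/(d+1)$, so $\Phi_1\le(d+1)/\eta$. Also $P_1(\xi)\ge1/(|\Pi|D^{d+1})$. Since $\hat\ell_t(\xi)$ is unbiased, summing over $t$ shows that the regret against $\xi$ is at most $\eta T/2+\Gamma/\eta_\xi$.

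Now take any $h\in(0,1]$. We may assume $h^d\ge1/T$, as the claim is otherwise trivial. Round $h$ up to $H$, and in the non-contextual case round the action to $H^d$. The box $B$ played by the comparator becomes a box $B'$ whose faces have moved by at most $2/D$. Hence $\nu(B\triangle B')\le4d/D=T^{-2}$.

The uniform laws on $B$ and $B'$ have total variation distance at most $\nu(B\triangle B')/\nu(B)\le1/T$. Rounding thus adds at most $1\le\Gamma/(\eta h^d)$ to the regret. $\blacksquare$

**Proof of the upper bounds in Theorems 2 and 4.** Both are trivial if $\Gamma>T$. Otherwise $\eta\le1$. Regret never exceeds $T$, and $\min(1,s)\le s^\beta$, so Lemma 7 gives
$$\mathrm{Regret}(T,\Pi_h)\le\eta T+2T\Big(\frac{\Gamma}{\eta T}\Big)^\beta h^{-d\beta}.\tag{5}$$

In Theorem 2 we have $(\Gamma/(\eta T))^\beta=\eta$, so (5) is at most $3\eta Th^{-d\beta}$.

In Theorem 4 we have $(\Gamma/(\eta T))^\beta=\eta^{1+d\beta}$. Use (5) with $h=\eta L^{-1/(1+d\beta)}$, and add the smoothing error $TLh=\eta TL^b$. The total is at most $4\eta TL^b$. $\blacksquare$

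## 8 Lower bounds for adaptive algorithms

Both lower bounds follow from one pair of non-contextual instances with deterministic losses.

**Lemma 8.** *For every algorithm and all integers $T,k\ge1$, at least one of the following holds.*

1. *On some $1$-Lipschitz instance, the regrets against $\Pi$ and $\Pi_{1/4}$ are both at least $k^d/8$.*
2. *On some $8k$-Lipschitz instance, the regrets against $\Pi$ and $\Pi_{1/(64k)}$ are both at least $T/8$.*

**Proof.** Let $\phi(a)=\max\{1/2,\,1-a^{(1)}\}$, where $a^{(1)}$ is the first coordinate. Under $\phi$, both benchmarks in case 1 equal $1/2$ per round. Suppose the regret is below $k^d/8$.

Each play in $[0,1/4]^d$ adds at least $1/4$ to the regret, so the expected number of such plays is below $k^d/2$. This region contains $k^d$ disjoint open cubes of radius $1/(8k)$. One of them, say $C$ with center $c$, is therefore visited with probability at most $1/2$.

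Let $\phi'(a)=\min\{\phi(a),\,8k\|a-c\|_\infty\}$. This function is $8k$-Lipschitz and equals $\phi$ outside $C$. Runs on $\phi$ and $\phi'$ with the same random seed agree until they enter $C$. So under $\phi'$ the algorithm avoids $C$ with probability at least $1/2$, and its expected loss is at least $T/4$. The action $c$ has loss $0$, and loss at most $1/8$ after smoothing with bandwidth $1/(64k)$. $\blacksquare$

**Proof of the lower bound in Theorem 2.** Take $k=\lceil T^{1/(d(1+\beta))}\rceil$. In case 1, use $h=1/4$; the regret is at least $T^{1/(1+\beta)}/8$, and $h^{-d\beta}\le4^d$. In case 2, use $h=1/(64k)$; then $T^{1/(1+\beta)}h^{-d\beta}\le128^d\,T$. $\blacksquare$

**Proof of the lower bound in Theorem 4.** Take $k=\lceil T^{(1-\gamma)/d}\rceil$. In case 1, use $L=1$. In case 2, use $L=8k$; since $(1-\gamma)b/d=\gamma$, we have $T^{1-\gamma}L^b\le16\,T$. $\blacksquare$

## 9 Conclusions

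The zooming bound needs short confidence intervals for all surviving policies, and these can be obtained without computing a low-variance design. Sampling by the inverse confidence products reduces the task to the three expectations in (3) and (4).

Like the original algorithms, ours enumerate the policy class. We leave open whether Evaluate can be implemented with an optimization oracle.
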